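# Where the Single Hop Ends: A Second Critical Stepsize for Tail-Averaged SGD in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the matching risk bounds of Zhao, Li and Gu (2026) for tail-averaged stochastic gradient descent (SGD) in linear regression can be extended. Their bounds identify the excess risk, up to constants, with a single-hop formula that ignores feedback between gradient fluctuations. They require a feedback condition, verified for stepsizes of order $T^{-1/2}$ at horizon $T$ and for small constant stepsizes on power-law spectra.

For Gaussian features we find the exact stepsize at which the formula breaks down, for every infinite trace-class spectrum. It is obtained by adding one spectral quantity, the *edge trace*, to the stability condition. Below this critical stepsize the formula holds for all schedules, averaging weights, initializations and noise levels. Above it, the formula fails by unbounded factors, and so does every other formula in the same parameters. Under the fourth-moment assumptions of Zhao et al., with constants $\alpha$ and $\beta$, the threshold is determined within a factor $2\alpha/\beta$.

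We construct spectra whose critical stepsize is zero, and spectra whose critical stepsize lies strictly between zero and the stability threshold. We also characterize the eigenvalue decay profiles that can replace the power law.

## 1 Introduction

Instance-dependent analyses of SGD in linear regression express the excess risk through the covariance $\mathbf H$, the initial error and the noise level. Zou et al. (2021) proved such bounds for tail averaging, but their upper and lower bounds disagree on the variance caused by the initial error.

Zhao, Li and Gu (2026) closed this gap. A gradient fluctuation raises the risk, which amplifies later fluctuations, and each such injection is called a *hop*. They showed that the risk $R$ is comparable to an explicit expression $\Phi$ that counts at most one hop, provided a feedback coefficient $\chi_{s,N}$ is bounded away from one. They verified this for $\gamma\lesssim T^{-1/2}$, and for small horizon-independent $\gamma$ when $\lambda_i\asymp i^{-a}$.

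They also showed by a one-dimensional example that some condition is needed. That example depends on the existence of a slowest mode. It leaves open whether anything beyond stability is needed in infinite dimension.

We answer this question. For Gaussian features, the mean-square stability condition is

$$\frac\gamma2\sum_i\frac{\lambda_i}{1-\gamma\lambda_i}<1. \tag{1.1}$$

We define the edge trace $\Delta(\mathbf H)\in[0,\infty]$ and prove that $R\asymp\Phi$ uniformly over horizons if

$$\frac\gamma2\Big(\sum_i\frac{\lambda_i}{1-\gamma\lambda_i}+\Delta(\mathbf H)\Big)<1, \tag{1.2}$$

whereas $R/\Phi$ is unbounded if the left side exceeds one. Every value of $\Delta$ in $[0,\infty]$ occurs.

**Why a Second Critical Stepsize Exists.** The following picture guides the proofs. Suppose a cluster of eigenvalues with lower edge $\mu$ is followed by a wide gap. For a long stretch of the run this cluster dominates, and the single-hop risk decays roughly like $e^{-2\gamma\mu t}$.

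Relative to this decay, mode $i$ returns feedback of about $\frac\gamma2\lambda_i^2/(\lambda_i-\mu)$, instead of the $\frac\gamma2\lambda_i$ that governs stability. The difference is large for modes just above the edge. Clusters with vanishing trace can therefore supply a non-vanishing amount of feedback, which $\Delta$ measures. Once the total exceeds one, trajectories with many hops outweigh those with few.

**Main Contributions.**

- **An exact threshold.** We prove the single-hop formula below the critical stepsize and disprove it above (Theorems 4.1 and 4.2). Under the assumptions of Zhao et al., matching bounds at some horizon-independent stepsize hold if and only if $\Delta(\mathbf H)<\infty$ (Corollary 4.3).
- **A lower bound against all formulas.** Above the threshold, no fixed number of hops suffices. An arbitrarily small change of kurtosis changes the risk by unbounded factors (Theorem 4.4).
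- **A characterization of decay profiles, with sharp examples.** We determine which sequences can replace $i^{-a}$ in the hypothesis $\lambda_i\asymp i^{-a}$ (Theorem 4.5). Under the capacity condition $\lambda_i\lesssim i^{-a}$, the lower bound $\lambda_i\ge e^{-O(i^{a-1})}$ forces $\Delta=0$, and this exponent is optimal (Corollary 4.6 and Proposition 4.8).

**Notation.** Vectors and operators are bold, and plain $x,y,z$ denote times. We write $u\wedge v$ and $u\vee v$ for minimum and maximum, and $*$ for convolution on $[0,\infty)$ or on $\{0,1,\dots\}$. Constants in $\lesssim$ and $\asymp$ may depend on the spectrum, the peak stepsize and the moment constants. They never depend on the horizon, schedule, weights, initialization or noise level.

## 2 Related Work

**Risk Bounds for Averaged SGD.** The moment assumptions and the spectral description of the risk originate in Zou et al. (2021). The closest work is Zhao et al. (2026). From it we take the single-hop functional, its expansion over pairs of iterates, and the idea of separating two distributions by their kurtosis. Condition (1.1) is classical (Feuer and Weinstein, 1985).

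**Volterra Equations and Scaling Laws.** Paquette et al. (2021) describe SGD by a Volterra equation. For spectra bounded away from zero, they find a critical stepsize at which the exponential rate detaches from the spectral edge. In our setting the spectrum accumulates at zero, and the transition comes from infinitely many edges of vanishing trace.

Velikanov et al. (2023) introduce the two-parameter moment model and the chain expansion used below, and derive power-law asymptotics. Comparisons of the risk with a single convolution are proved for power-law models by Paquette et al. (2024) and, for schedules with a small peak stepsize, by Li et al. (2025). See also De Sa et al. (2026) and Wang et al. (2026) on how spectra produce power-law loss curves. To our knowledge, the exact range of validity of the single-convolution formula on a general spectrum was not known.

**Subexponential Kernels.** The standard way to control repeated convolutions is Kesten's bound (see Foss et al., 2013), and Paquette and Paquette (2021) use subexponentiality of the kernel as a hypothesis. Versions that allow a constant factor go back to Klüppelberg (1990) and Shimura and Watanabe (2005).

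We borrow the idea of tilting by the hazard rate from Pitman's (1980) criterion for subexponentiality. Our example with $0<\Delta<\infty$ is modelled on weakly coupled bound states in two dimensions (Simon, 1976), where a constant density of states produces a logarithm. Our proofs do not invoke these results.

## 3 Problem Setup and Preliminaries

Let $\mathbf x\in\ell_2$ satisfy $\mathbb E\|\mathbf x\|^4<\infty$, and write $\mathbf H=\mathbb E[\mathbf x\mathbf x^\top]=\sum_{i\ge1}\lambda_i\mathbf e_i\mathbf e_i^\top$. Throughout, there are infinitely many eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and $\operatorname{tr}\mathbf H<\infty$. The label is $Y=\langle\mathbf w^*,\mathbf x\rangle+\xi$, where $\xi$ is independent of $\mathbf x$, centered, and has variance $\sigma^2$.

### 3.1 Averaged Stochastic Gradient Descent

Fix a peak stepsize $0<\gamma<1/\lambda_1$. Given i.i.d. samples, a deterministic schedule $\gamma_1,\dots,\gamma_T\in(0,\gamma]$, and weights $\pi_v\ge0$ summing to one, set

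$$\mathbf w_t=\mathbf w_{t-1}+\gamma_t\big(Y_t-\langle\mathbf w_{t-1},\mathbf x_t\rangle\big)\mathbf x_t,\qquad R=\frac12\,\mathbb E\Big\|\sum_{v=0}^T\pi_v\mathbf w_v-\mathbf w^*\Big\|_{\mathbf H}^2 .$$

*Tail-averaged SGD* is the case $\gamma_t\equiv\gamma$, $T=s+N-1$, with $\pi$ uniform on $\{s,\dots,T\}$.

### 3.2 Model Assumptions

Let $\mathcal N(\mathbf A)=\mathbb E[\mathbf x\mathbf x^\top\mathbf A\mathbf x\mathbf x^\top]-\mathbf H\mathbf A\mathbf H$, and let $\kappa>0$ and $\theta\in[0,1]$.

**Assumption $\mathrm U(\kappa,\theta)$.** For all trace-class $\mathbf A\succeq0$, we have $\mathcal N(\mathbf A)\preceq\kappa\operatorname{tr}(\mathbf H\mathbf A)\mathbf H+\theta\mathbf H\mathbf A\mathbf H$.

**Assumption $\mathrm L(\kappa,\theta)$.** The same inequality holds with $\succeq$.

Gaussian features satisfy both with $\kappa=\theta=1$. Assumptions 3.2 and 3.4 of Zhao et al. give $\mathrm U(\alpha,0)$ and $\mathrm L(\beta,0)$, respectively.

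### 3.3 The Single-Hop Formula

Let $\omega_i=\langle\mathbf w_0-\mathbf w^*,\mathbf e_i\rangle$ and

$$q_t(\lambda)=\sum_{v=t}^T\pi_v\prod_{t<u\le v}(1-\gamma_u\lambda),\qquad F_t=\sum_i\lambda_i^2q_t(\lambda_i)^2,\qquad b_t=\sum_i\lambda_i\omega_i^2\prod_{u\le t}(1-\gamma_u\lambda_i)^2 .$$

The single-hop formula is

$$\Phi=\frac12\sum_i\lambda_i\omega_i^2q_0(\lambda_i)^2+\frac12\sum_{t=1}^T\gamma_t^2(b_{t-1}+\sigma^2)F_t .$$

For tail averaging this is $\mathrm{EffectiveBias}+\mathcal S_{s,N}+\sigma^2\mathcal V_{s,N}$ in the notation of Zhao et al. When $\gamma\lambda_1\le1/2$ and $N\ge2$, their Lemma A.3 evaluates it, within absolute constants, as the closed form in their main theorems.

Their lower-bound argument gives $R\ge(1\wedge\kappa)\Phi$ under $\mathrm L(\kappa,\theta)$; see Section 5.1. The question is therefore when $R\lesssim\Phi$.

## 4 Main Results

Define the kernel and its decay rate by

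$$K(x)=\sum_i\lambda_i^2e^{-\lambda_ix},\qquad h(x)=-K'(x)/K(x).$$

Thus $h(x)$ is the mean eigenvalue under the weights $\lambda_i^2e^{-\lambda_ix}/K(x)$. It locates the part of the spectrum that dominates at time $x$. For $\eta\in(0,1]$ let

$$\Delta_\eta(x)=\sum_{\lambda_i\le2h(x)}\lambda_i^2\int_0^{\eta x}e^{-(\lambda_i-h(x))y}\,dy,\qquad \Delta(\mathbf H)=\lim_{\eta\downarrow0}\ \limsup_{x\to\infty}\Delta_\eta(x).$$

The limit exists by monotonicity in $\eta$. We call $\Delta=\Delta(\mathbf H)$ the *edge trace*. It depends only on the spectrum. Finally, set

$$\rho=\kappa\gamma\sum_i\frac{\lambda_i}{2-(1+\theta)\gamma\lambda_i},\qquad \rho^*=\rho+\frac{\kappa\gamma}2\,\Delta(\mathbf H).$$

The usual stability condition is $\rho<1$.

### 4.1 Upper and Lower Bounds on Either Side of the Threshold

**Theorem 4.1 (Upper Bound).** *Suppose $\mathrm U(\kappa,\theta)$ holds and $\rho^*<1$. There is $C=C(\mathbf H,\gamma,\kappa,\theta)$ such that $R\le C\Phi$ for every horizon, schedule bounded by $\gamma$, choice of weights, initialization and noise level.*

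The lower bounds need only one family of runs. The *test run of length $N$* is tail-averaged SGD with $s=N$, $\sigma=0$ and $\mathbf w_0-\mathbf w^*=\mathbf e_1$.

**Theorem 4.2 (Lower Bound).** *Suppose $\mathrm L(\kappa,\theta)$ holds and $\rho^*>1$. Then the test runs satisfy $\limsup_{N\to\infty}R/\Phi=\infty$.*

Let $\gamma_{\rm stab}$ and $\gamma_{\rm c}$ be the stepsizes in $(0,1/\lambda_1)$ at which the left sides of (1.1) and (1.2) equal one. Put $\gamma_{\rm c}=0$ if $\Delta=\infty$. We say that the formula is *sharp at $\gamma$* if $R\asymp\Phi$ with the uniformity of Theorem 4.1.

**Corollary 4.3 (Critical Stepsize).**

1. *For Gaussian features, the formula is sharp at every $\gamma<\gamma_{\rm c}$ and fails on the test runs at every $\gamma>\gamma_{\rm c}$.*
2. *Under $\mathrm U(\alpha,0)$ and $\mathrm L(\beta,0)$, it is sharp if $\alpha\gamma(\operatorname{tr}\mathbf H+\Delta)\le1$ and fails on the test runs if $\beta\gamma(\operatorname{tr}\mathbf H+\Delta)\ge2$. In particular, it is sharp at some positive stepsize if and only if $\Delta<\infty$.*

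The next theorem describes $\gamma_{\rm c}$ without reference to $\Phi$. For $\varepsilon\in[0,1)$, let $R^{(\varepsilon)}$ be the risk with features $\mathbf x=\zeta\mathbf g$. Here $\mathbf g$ is centered Gaussian with covariance $\mathbf H$ and, independently, $\zeta^2=1\pm\sqrt\varepsilon$ with equal probabilities. All these distributions have covariance $\mathbf H$.

**Theorem 4.4 (No Formula Above the Threshold).** *If $\gamma<\gamma_{\rm c}$, then $R^{(\varepsilon)}\asymp R^{(0)}$ for all sufficiently small $\varepsilon$. If $\gamma>\gamma_{\rm c}$, then for every $\varepsilon\in(0,1)$ the test runs satisfy*

$$\limsup_{N\to\infty}R^{(\varepsilon)}/R^{(0)}=\infty .$$

Both distributions satisfy the assumptions of Zhao et al. with $\alpha=3(1+\varepsilon)$ and $\beta=1$. Above $\gamma_{\rm c}$, therefore, no function of $(\mathbf H,\mathbf w_0-\mathbf w^*,\gamma,s,N,\alpha,\beta,\sigma)$ gives the risk up to horizon-independent constants. If also $\gamma<\gamma_{\rm stab}$ and $\varepsilon$ is small, both runs are stable.

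### 4.2 Spectra with Vanishing Edge Trace

For $C>1$ define

$$M(\mu)=\sum_{\lambda_i\le\mu}\lambda_i^2,\qquad \Gamma_C=\sup_{\mu>0}\ \frac{M(\mu)}\mu\,\log\frac{M(\mu)}{M(\mu/C)} .$$

Since $M(\mu)\le\mu\operatorname{tr}\mathbf H$, this can be infinite only if $M$ has very steep drops.

**Theorem 4.5 (Characterization of Decay Profiles).** *If $\Gamma_4(\mathbf H)<\infty$, then $\Delta(\mathbf H)=0$. Moreover, let $(\bar\lambda_i)$ be positive, non-increasing and summable.*

1. *If $\Gamma_C(\bar\lambda)<\infty$ for every $C>1$, then every spectrum with $\lambda_i\asymp\bar\lambda_i$ has $\Delta=0$.*
2. *Otherwise, some spectrum with $\lambda_i\asymp\bar\lambda_i$ has $\Delta=\infty$.*

For Gaussian features, a hypothesis $\lambda_i\asymp\bar\lambda_i$ thus guarantees sharpness either at every $\gamma<\gamma_{\rm stab}$ or at no stepsize.

**Corollary 4.6 (Capacity Condition).** *If $e^{-Bi^{a-1}}\le\lambda_i\le Bi^{-a}$ for some $a>1$ and $B>0$, then $\Gamma_4<\infty$ and $\gamma_{\rm c}=\gamma_{\rm stab}$.*

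This includes every spectrum between two summable power laws, and $\lambda_i=e^{-i^p}$ for every $p>0$.

### 4.3 Comparison with Zhao et al. (2026)

The constant in Theorem 4.1 depends on the spectrum. At smaller stepsizes, $\Gamma_4$ also controls the feedback coefficient of Zhao et al.,

$$\chi_{s,N}=\alpha\gamma^2\max_{1\le r<T}\frac{\sum_{t>r}k_0(t-r-1)F_t}{F_r},\qquad k_0(z)=\sum_i\lambda_i^2(1-\gamma\lambda_i)^{2z},$$

so that their explicit constants apply.

**Proposition 4.7 (Explicit Feedback Bound).** *There is an absolute constant $C_0$ such that $\chi_{s,N}\le C_0\alpha\gamma(\operatorname{tr}\mathbf H+\Gamma_4)$ for all $s,N$ and all $\gamma\le1/(2\lambda_1)$.*

*Table 1. Stepsizes at which $R\asymp\Phi$ is established, for Gaussian features. Here $D_T$ is the kernel doubling constant of Zhao et al.*

| Spectrum | Zhao et al. (sufficient) | This paper (threshold) |
|---|---|---|
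| $\lambda_i\asymp i^{-a}$ | small constant $\gamma$ | $\gamma_{\rm c}=\gamma_{\rm stab}$ |
| $e^{-Bi^{a-1}}\le\lambda_i\le Bi^{-a}$ | $\gamma\lesssim T^{-1/2}\vee D_T^{-1}$ | $\gamma_{\rm c}=\gamma_{\rm stab}$ |
| $0<\Delta<\infty$ | $\gamma\lesssim T^{-1/2}\vee D_T^{-1}$ | $0<\gamma_{\rm c}<\gamma_{\rm stab}$ |
| $\Delta=\infty$ | $\gamma\lesssim T^{-1/2}\vee D_T^{-1}$ | $\gamma_{\rm c}=0$ |

### 4.4 Sharp Separation Examples

The following condition excludes gaps of tower type:

$$\sup_i\ \lambda_i\log(1/\lambda_{i+1})<\infty. \tag{T}$$

**Proposition 4.8.**

1. *(Intermediate thresholds.) For every $\Delta_0\in(0,\infty)$ there is a spectrum with $\Delta=\Delta_0$. Its trace can be made arbitrarily small.*
2. *(Lacunary spectra.) If $\lambda_{i+1}\le\lambda_i/2$ for all $i$, then $\Delta=0$ when* (T) *holds and $\Delta=\infty$ otherwise.*
3. *(Corollary 4.6 is optimal.) For every $a>1$ and every sequence $\psi_i\to\infty$, some spectrum with $e^{-\psi_ii^{a-1}}\le\lambda_i\le i^{-a}$ for all large $i$ has $\Delta=\infty$.*
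4. *(Failure at polynomial risk.) Some spectrum with $\lambda_i=i^{-1-o(1)}$ has $\Delta=\infty$. Its test runs satisfy $\Phi\ge N^{-1-o(1)}$.*

Part 4 shows that the failure is not confined to exponentially small risks, as it is in the scalar example of Zhao et al.

## 5 Overview of Proof Techniques

Both directions rest on one quantity: the total weight of a short hop, measured relative to the current decay rate $h$. Section 5.1 identifies its limiting value as $\rho^*$. Sections 5.2 and 5.3 treat the cases $\rho^*<1$ and $\rho^*>1$.

### 5.1 Second Moments and the Tilted Weight of a Hop

The error second moment $\boldsymbol\Sigma_t=\mathbb E[(\mathbf w_t-\mathbf w^*)(\mathbf w_t-\mathbf w^*)^\top]$ satisfies

$$\boldsymbol\Sigma_t=(\mathbf I-\gamma_t\mathbf H)\boldsymbol\Sigma_{t-1}(\mathbf I-\gamma_t\mathbf H)+\gamma_t^2\mathcal N(\boldsymbol\Sigma_{t-1})+\gamma_t^2\sigma^2\mathbf H .$$

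Let $m_t(i)$ be its diagonal entries, and let $c_{i,t}=(1-\gamma_t\lambda_i)^2+\theta\gamma_t^2\lambda_i^2\in(0,1)$. Under $\mathrm U(\kappa,\theta)$,

$$m_t(i)\le c_{i,t}\,m_{t-1}(i)+\gamma_t^2\lambda_i\Big(\kappa\sum_j\lambda_jm_{t-1}(j)+\sigma^2\Big), \tag{5.1}$$

and under $\mathrm L(\kappa,\theta)$ the reverse inequality holds. Conditioning on the earlier of two iterates gives

$$R=\mathcal R[m]:=\frac12\sum_{v,v'}\pi_v\pi_{v'}\sum_i\lambda_i\,m_{v\wedge v'}(i)\prod_{v\wedge v'<u\le v\vee v'}(1-\gamma_u\lambda_i). \tag{5.2}$$

The functional $\mathcal R$ is linear with non-negative coefficients.

Let $m^0_t(i)=\omega_i^2\prod_{u\le t}(1-\gamma_u\lambda_i)^2$, so that $m_t\ge m_t^0$. Under $\mathrm L(\kappa,\theta)$ we get

$$m_t(i)\ge(1-\gamma_t\lambda_i)^2m_{t-1}(i)+\gamma_t^2\lambda_i(\kappa b_{t-1}+\sigma^2).$$

Unrolling this in (5.2) yields $R\ge(1\wedge\kappa)\Phi$.

For $1\le r<t$, a hop from $r$ to $t$ has *weight* $k(r,t)$ and *length* $\tau_t-\tau_r$, where

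$$k(r,t)=\sum_i\lambda_i^2\prod_{r<u<t}c_{i,u},\qquad \tau_t=2\sum_{u<t}\gamma_u+\gamma_t .$$

The tilted weight of the short hops leaving $r$ is

$$Q_r(\eta,x)=\sum_{t>r:\ \tau_t-\tau_r\le\eta x}\kappa\gamma_t^2\,k(r,t)\,e^{h(x)(\tau_t-\tau_r)} .$$

**Lemma 5.1 (Tilted Weight).** *Assume* (T). *There is $C_1=C_1(\mathbf H,\gamma)$ such that, for each fixed $\eta\in(0,1]$ and as $x\to\infty$,*

$$Q_r(\eta,x)\le\rho+o(1)+e^{C_1\eta+o(1)}\,\tfrac{\kappa\gamma}2\Delta_\eta(x)$$

*uniformly over $r$ and the schedule. For the infinite constant schedule $\gamma_t\equiv\gamma$,*

$$Q_r(\eta,x)\ge\rho-o(1)+e^{-C_1\eta-o(1)}\,\tfrac{\kappa\gamma}2\Delta_\eta(x).$$

The proof is in Appendix A.1. Reversing the schedule preserves weights and lengths. The upper bound therefore also holds for the *backward* sum, in which $t$ is fixed and we sum over $r$ with the factor $\kappa\gamma_r^2$.

### 5.2 Absorbing Feedback Below the Threshold

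The total weight of all chains of hops from $r$ to $t$ is

$$G(r,t)=\sum_{n\ge1}\ \sum_{r=t_0<\dots<t_n=t}k(t_0,t_1)\prod_{j=1}^{n-1}\kappa\gamma_{t_j}^2\,k(t_j,t_{j+1}).$$

A feedback condition asks every additional hop to contract. We ask this only of short hops, because a chain has room for only boundedly many others.

**Lemma 5.2 (Feedback Absorption).** *If $\rho^*<1$, then $G(r,t)\lesssim K(\tau_t-\tau_r)$.*

*Proof.* Since $\Delta<\infty$, condition (T) holds by Lemma A.2. By Lemmas C.1 and C.2, there is $C_2\ge1$ such that for all $r<t$ and $X\ge\tau_r$,

$$k(r,t)\le C_2K(\tau_t-\tau_r),\qquad \sum_{u>r:\ \tau_u\le X}\kappa\gamma_u^2K(\tau_u-\tau_r)K(X-\tau_u)\le C_2K(X-\tau_r). \tag{5.3}$$

By Lemma 5.1 we can fix $\rho_1<1$, $\eta\in(0,1]$ and $x_0$ such that the forward and backward tilted sums are at most $\rho_1$ at all times $x\ge x_0$.

Fix a finite schedule and let $U=\max_{r<t}G(r,t)/K(\tau_t-\tau_r)$. Take a maximizing pair, and put $x=\tau_t-\tau_r$ and $z=\eta x/2$. If $z<x_0$, then $x$ is bounded and

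$$G(r,t)\le K(0)\prod_{r<u<t}\big(1+\kappa\gamma_u^2K(0)\big)\le K(0)e^{\kappa\gamma K(0)x/2},$$

so $U$ is bounded. Assume now that $z\ge x_0$. Call a hop *long* if its length exceeds $z$, and *short* if its length is at most $\eta z$.

*Chains with no long hop.* The first hop ends at some $u<t$ with $y=\tau_u-\tau_r\le\eta x/2$. By (C.1), $G(u,t)\le UK(x-y)\le UK(x)e^{h(x/2)y}$. These chains therefore contribute at most

$$UK(x)\,Q_r(\eta,x/2)\le\rho_1UK(x).$$

*Chains with a long hop.* Let $K^+(y)=K(y)\mathbf 1\{y>z\}$. A long hop of length $y$ has weight at most $C_2K^+(y)$. By (C.1), $K^+(y)\le K^+(y+y')e^{h(z)y'}$ for $y'\ge0$. Hence, for any $r'<t'$,

$$\sum_{\substack{r'<u<t'\\ \tau_{t'}-\tau_u\le\eta z}}K^+(\tau_u-\tau_{r'})\,\kappa\gamma_u^2\,k(u,t')\le\rho_1K^+(\tau_{t'}-\tau_{r'}).$$

So attaching a short hop to $K^+$ and summing over the junction costs a factor $\rho_1$. By (5.3), attaching an arbitrary hop costs at most $C_2^2$. Both statements also hold for attachment on the left.

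A chain has $\ell\le x/(\eta z)=2/\eta^2$ hops that are not short. Classify chains by $\ell$, by which of these hops is the first long one, and by the numbers of short hops in the $\ell+1$ remaining stretches. Attach hops one at a time, working outward from the first long one. Summing over the classes gives at most

$$K(x)\sum_{1\le\ell\le2/\eta^2}\ell\,C_2^{2\ell}(1-\rho_1)^{-\ell-1}=:C_3K(x).$$

Thus $U\le\rho_1U+C_3$, and $U\le C_3/(1-\rho_1)$. ∎

### 5.3 Growth of the Number of Hops Above the Threshold

For the test run, let $m$ solve (5.1) with equality. Then $\mathcal R[m]=\sum_{n\ge0}\kappa^nR_n$ is a polynomial in $\kappa$. The coefficient $R_n\ge0$ is the contribution of $n$ hops, and depends only on $\mathbf H,\gamma,\theta$ and $N$.

**Lemma 5.3 (No Fixed Number of Hops Suffices).** *If $\rho^*>1$, then for every $n_0\ge1$,*

$$\liminf_{N\to\infty}\ \frac{\sum_{n\le n_0}\kappa^nR_n}{\sum_{n\ge0}\kappa^nR_n}=0 .$$

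The proof is in Appendix A.2. A trajectory with few hops contains a stretch of length proportional to $N$ with no injection. Inserting $\ell$ short hops there multiplies its weight by a constant times $\rho_1^\ell$, now with $\rho_1>1$. Because $\Delta$ is defined with $\eta\downarrow0$, there is room for arbitrarily many insertions.

## 6 Conclusion

For Gaussian features, the single-hop description of averaged SGD extends up to the stepsize $\gamma_{\rm c}$ defined by (1.2) and no further. This stepsize equals the stability threshold for all spectra with $\Gamma_4<\infty$, but it can be smaller or zero. Beyond it, the spectrum and the moment constants do not determine the order of the risk.

The lower bounds concern noiseless runs along a subsequence of horizons, which suffices to rule out uniform bounds. We do not decide the boundary case $\rho^*=1$.

## Appendix A. Trajectory Estimates and Spectral Evaluation

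### A.1 Proof of Lemma 5.1

Write $h=h(x)$, which tends to zero by Lemma C.1. Let $y_t=2\sum_{r<u<t}\gamma_u$, so that $0\le\tau_t-\tau_r-y_t\le2\gamma$. We split $k(r,t)$ by modes.

*Modes with $\lambda_i>2h$.* Let $z_u=c_{i,u}e^{2\gamma_uh}$. Since $z_u\le c_{i,u}+2\gamma_uhe^{2\gamma h}$,

$$1-z_u\ge\gamma_u\lambda_id_i,\qquad d_i:=2-(1+\theta)\gamma\lambda_i-2e^{2\gamma h}h/\lambda_i .$$

The expression $d_i$ is concave in $\lambda_i\in[2h,\lambda_1]$. Checking the endpoints shows that $d_i\ge1-\gamma\lambda_1$ for small $h$.

Now $\gamma_t^2\lambda_i^2\le\gamma\lambda_i(1-z_t)/d_i$, and $\sum_t(1-z_t)\prod_{r<u<t}z_u\le1$ by telescoping. So mode $i$ contributes at most $\kappa\gamma e^{2\gamma h}\lambda_i/d_i$. By dominated convergence, these bounds sum to $\rho+o(1)$.

For the constant schedule, drop the tilt. Each fixed mode then contributes at least a quantity tending to $\kappa\gamma^2\lambda_i^2/(1-c_{i,1})$, which is the $i$-th term of $\rho$. The total is at least $\rho-o(1)$.

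*Modes with $\lambda_i\le2h$.* Let $A$ and $J$ be as in Lemma C.2. Since $y_t\le\eta x$, (C.4) gives

$$\Big|\log\prod_{r<u<t}c_{i,u}+\lambda_iy_t\Big|\le4Ah^2\eta x\le4AJ\eta=:C_1\eta .$$

Up to a factor $e^{\pm(C_1\eta+O(h))}$, the $t$-th term of mode $i$ therefore equals

$$\frac{\kappa\gamma_t}2\,\lambda_i^2\int_{y_t}^{y_t+2\gamma_t}e^{-(\lambda_i-h)y}\,dy .$$

These intervals tile $[0,\bar y]$ with $\bar y\le\eta x+\gamma$. For the constant schedule we also have $\bar y\ge\eta x-2\gamma$.

Moving the upper limit $\eta x$ by a bounded amount changes the integral by a factor $1+o(1)$, uniformly in $i$. This follows by rescaling $y$ and using $|\lambda_i-h|\le h$. Summing over $i$ and using $\gamma_t\le\gamma$, with equality for the constant schedule, proves both bounds. ∎

### A.2 Proof of Lemma 5.3

Here the stepsize is constant. Write $c_i=c_{i,t}$ and $a_i=(1-\gamma\lambda_i)^2\le c_i$, and set

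$$g_y(z)=\sum_i\lambda_i^2c_i^za_i^y,\qquad f(z)=\lambda_1c_1^z,\qquad p_j=\kappa\gamma^2g_0(j-1)\quad(j\ge1),\qquad p_0=0.$$

**Lemma A.1.** *Suppose $\rho^*>1$. There are $c_*\in(0,1]$ and $\rho_1>1$ with the following property. For every $\delta\in(0,1)$, there are infinitely many $N$ and numbers $E=E_N\to0$ such that*

$$g_y(z-j)\ge c_*e^{Ej}g_y(z)\quad\text{whenever }0\le j\le z,\ y\ge0,\ z+y\le2N, \tag{A.1}$$

$$\sum_{1\le j\le\delta N}p_je^{Ej}\ge\rho_1. \tag{A.2}$$

*Proof.* *Case 1:* (T) *holds.* Fix $1<\rho_1<\rho^*$. Choose $\eta\le\delta/3$ with $\rho+e^{-C_1\eta}\kappa\gamma\Delta/2>\rho_1$. Since $\limsup_x\Delta_\eta(x)\ge\Delta$, Lemma 5.1 gives arbitrarily large $x$ with $Q_r(\eta,x)\ge\rho_1$.

Set $N=\lfloor x/(4\gamma)\rfloor$ and $E=2\gamma h(x)$. Then $Q_r(\eta,x)=\sum_{j\le\eta x/(2\gamma)}p_je^{Ej}$ and $\eta x/(2\gamma)\le\delta N$, which proves (A.2).

Lemma C.2 gives $g_y(z)\asymp K(2\gamma(z+y))$, with constants independent of $\delta$. As $2\gamma(z+y)\le x$, (C.1) proves (A.1).

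*Case 2:* (T) *fails.* Take $i\to\infty$ with $\lambda_i\log(1/\lambda_{i+1})\to\infty$. Let $E=-\log c_i$, and let $N$ be the largest integer with $\lambda_i^2a_i^{2N}\ge\lambda_{i+1}\operatorname{tr}\mathbf H$. Since $-\log a_i\sim2\gamma\lambda_i$ and $\lambda_i\log\lambda_i\to0$, we have $\lambda_i^2N\to\infty$.

If $z+y\le2N$, the modes after $i$ contribute at most $\lambda_{i+1}\operatorname{tr}\mathbf H\le\lambda_i^2c_i^za_i^y$ to $g_y(z)$. So the modes $l\le i$ contribute at least half. For these modes, convexity in $\lambda_l$ gives $c_l\le c_1\vee c_i=c_i$ once $i$ is large. This proves (A.1) with $c_*=1/2$.

Finally $p_je^{Ej}\ge\kappa\gamma^2\lambda_i^2$, so the sum in (A.2) tends to infinity and we may take $\rho_1=2$. ∎

*Proof of Lemma 5.3.* For $v,v'\in\{N,\dots,2N-1\}$, put $u=v\wedge v'$ and $y=|v-v'|/2$. Define sequences, vanishing at negative integers, by

$$A_0=a_1^yf,\qquad A_n=f*g_0^{*(n-1)}*g_y\quad(n\ge1).$$

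Unrolling (5.1) with equality and substituting in (5.2) gives

$$R_n=\frac{\gamma^{2n}}{2N^2}\sum_{v,v'}A_n(u-n). \tag{A.3}$$

Keeping only mode 1 in $g_y$ shows that $R_1\ge\gamma^2\lambda_1^2NR_0$. So $R_0$ is negligible as $N\to\infty$.

Fix $\ell\ge1$ and apply Lemma A.1 with $\delta=1/(2\ell(n_0+1))$. Take $N\ge2n_0$ so large that $e^E\le1/c_1$. Then $f$ also satisfies (A.1).

Let $1\le n\le n_0$ and $z=u-n\ge N/2$. The value $A_n(z)$ is a sum over compositions of $z$ into $n+1$ non-negative parts. For $j\le\ell\delta N\le z/(n+1)$, subtract $j$ from the first largest part. This map is at most $(n+1)$-to-one, and by (A.1) it multiplies each term by at least $c_*e^{Ej}$. Hence

$$A_n(z-j)\ge\frac{c_*}{n+1}e^{Ej}A_n(z).$$

Since $A_{n+\ell}=A_n*g_0^{*\ell}$, (A.2) now gives

$$(\kappa\gamma^2)^\ell A_{n+\ell}(z-\ell)=\sum_jp^{*\ell}(j)A_n(z-j)\ge\frac{c_*\rho_1^\ell}{n_0+1}A_n(z).$$

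Sum over $v,v'$ and $n$. For infinitely many $N$,

$$\sum_{n=1}^{n_0}\kappa^nR_n\le\frac{n_0+1}{c_*\rho_1^\ell}\sum_{n\ge0}\kappa^nR_n .$$

As $\ell$ is arbitrary, the lemma follows. ∎

### A.3 Estimates for the Edge Trace

**Lemma A.2 (Isolated Edges).** *For an eigenvalue $\mu$, let $W=\sum_{\lambda_i=\mu}\lambda_i^2$ and $V=\sum_{\lambda_i<\mu}\lambda_i^2$. If $\frac W\mu\log\frac WV\to\infty$ along a sequence of eigenvalues, then $\Delta=\infty$. In particular, $\Delta=\infty$ if* (T) *fails.*

*Proof.* Since $W/\mu\le\operatorname{tr}\mathbf H$, we have $W/V\to\infty$. Put $x=\log(W/V)/(2\mu)$. Then $Wx\to\infty$, and so $x\to\infty$.

The modes below $\mu$ carry at most a fraction $Ve^{\mu x}/W=\sqrt{V/W}$ of $K(x)$. Hence $h(x)\ge\mu(1-\sqrt{V/W})$. Eventually $\mu\le2h(x)$ and $(\mu-h(x))x\le1$, so $\Delta_\eta(x)\ge\eta Wx/e\to\infty$ for every $\eta$.

If (T) fails, take $\mu=\lambda_i$ with $\lambda_i\log(1/\lambda_{i+1})\to\infty$. Then use $W\ge\lambda_i^2$ and $V\le\lambda_{i+1}\operatorname{tr}\mathbf H$. ∎

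**Lemma A.3 (Upper Estimate).** *For all $x>0$ and $\eta\in(0,1]$,*

$$\Delta_\eta(x)\le\eta\big(xM(2h(x))+4\operatorname{tr}\mathbf H\big)\le\eta\big(4\Gamma_4+8\operatorname{tr}\mathbf H\big).$$

*Proof.* Let $h=h(x)$ and $Z=K(x)e^{hx}$. Split $K(y)e^{hy}=\phi_-(y)+\phi_+(y)$ into the modes $\lambda_i\le2h$ and $\lambda_i>2h$. The function $\phi_-$ is convex, with $\phi_-(0)=M(2h)$ and $\phi_-(x)\le Z$. Also

$$\phi_+(x/2)\le\sum_i\lambda_i^2e^{-\lambda_ix/4}\le2\operatorname{tr}\mathbf H/x .$$

By (C.1), $Z\le K(x/2)e^{hx/2}\le\frac12(M(2h)+Z)+2\operatorname{tr}\mathbf H/x$. Therefore

$$M(h/2)\,e^{hx/2}\le Z\le M(2h)+4\operatorname{tr}\mathbf H/x .$$

By convexity, the right side bounds $\phi_-$ on $[0,x]$. This proves the first inequality.

For the second, we may assume $xM(2h)>4\operatorname{tr}\mathbf H$. Then $Z\le2M(2h)$, so

$$xM(2h)\le4\,\frac{M(2h)}{2h}\log\frac{2M(2h)}{M(h/2)}\le4\Gamma_4+4\operatorname{tr}\mathbf H. \qquad∎$$

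## Appendix B. Proofs of Main Theorems, Propositions, and Corollaries

### B.1 Proofs of Theorems 4.1, 4.2 and 4.4 and Corollary 4.3

*Proof of Theorem 4.1.* Since $\lambda_im^0_{t-1}(i)\le b_{t-1}$, the difference $m-m^0$ satisfies (5.1) with $\sigma^2$ replaced by $S_t=(\kappa+\theta)b_{t-1}+\sigma^2$. Its initial value is zero. For $t\le v\wedge v'$ let

$$k_{v,v'}(t)=\sum_i\lambda_i^2\prod_{t<u\le v\wedge v'}c_{i,u}\prod_{v\wedge v'<u\le v\vee v'}(1-\gamma_u\lambda_i),$$

and let $k^0_{v,v'}(t)$ be the same expression with $\theta=0$. Unrolling in (5.2) gives

$$R\le\mathcal R[m^0]+\frac12\sum_{v,v'}\pi_v\pi_{v'}\sum_{r\le v\wedge v'}\gamma_r^2S_r\Big[k_{v,v'}(r)+\sum_{r<t\le v\wedge v'}G(r,t)\,\kappa\gamma_t^2\,k_{v,v'}(t)\Big].$$

Put $X=\sum_{u\le v}\gamma_u+\sum_{u\le v'}\gamma_u$. Condition (T) holds by Lemma A.2, so Lemmas C.1 and C.2 give

$$k_{v,v'}(t)\asymp K(X-\tau_t)\asymp k^0_{v,v'}(t).$$

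By Lemma 5.2 and (5.3), the bracket is $\lesssim k^0_{v,v'}(r)$. Finally, $\sum_{v,v'\ge r}\pi_v\pi_{v'}k^0_{v,v'}(r)=F_r$, and $\mathcal R[m^0]$ is the first term of $\Phi$. ∎

*Proof of Theorem 4.2.* Under $\mathrm L(\kappa,\theta)$ we have $R\ge\sum_n\kappa^nR_n$. By (A.3), $\Phi$ equals $R_0+R_1$ with each $c_i$ replaced by $a_i\le c_i$. Thus $\Phi\le R_0+R_1$, and Lemma 5.3 with $n_0=1$ applies. ∎

*Proof of Corollary 4.3.* For $\kappa=\theta=1$, the left side of (1.2) is $\rho^*$. For $\theta=0$ and $\Delta<\infty$,

$$\tfrac12\kappa\gamma(\operatorname{tr}\mathbf H+\Delta)<\rho^*<\kappa\gamma(\operatorname{tr}\mathbf H+\Delta),$$

while $\Delta=\infty$ gives $\rho^*=\infty$. Apply Theorems 4.1 and 4.2, together with $R\ge(1\wedge\kappa)\Phi$. ∎

*Proof of Theorem 4.4.* Since $\mathbb E\zeta^4=1+\varepsilon$, the Gaussian fourth-moment formula gives

$$\mathcal N(\mathbf A)=(1+\varepsilon)\operatorname{tr}(\mathbf H\mathbf A)\mathbf H+(1+2\varepsilon)\mathbf H\mathbf A\mathbf H .$$

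As $0\preceq\mathbf H\mathbf A\mathbf H\preceq\operatorname{tr}(\mathbf H\mathbf A)\mathbf H$, both $\mathrm L(1+\varepsilon,1)$ and $\mathrm U(1+3\varepsilon,1)$ hold. If $\gamma<\gamma_{\rm c}$ and $\varepsilon$ is small, Theorem 4.1 gives $R^{(\varepsilon)}\asymp\Phi\asymp R^{(0)}$.

Now let $\gamma>\gamma_{\rm c}$ and take $\theta=1$. Then $R^{(0)}=\sum_nR_n$ and $R^{(\varepsilon)}\ge\sum_n(1+\varepsilon)^nR_n$. For each $n_0$, Lemma 5.3 with $\kappa=1$ gives infinitely many $N$ with $\sum_{n>n_0}R_n\ge R^{(0)}/2$. For these $N$ we have $R^{(\varepsilon)}/R^{(0)}\ge(1+\varepsilon)^{n_0}/2$. ∎

### B.2 Proofs of Theorem 4.5, Corollary 4.6 and Proposition 4.7

The expression defining $\Gamma_C$ is bounded for $\mu$ bounded away from zero. Only small $\mu$ matter for finiteness.

*Proof of Theorem 4.5.* The first claim follows from Lemma A.3. Write $\bar M$ for the function $M$ of the sequence $\bar\lambda$.

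For part 1, suppose $\bar\lambda_i/B\le\lambda_i\le B\bar\lambda_i$. Then $M(\mu)\le B^2\bar M(B\mu)$ and $M(\mu/4)\ge B^{-2}\bar M(\mu/(4B))$. Hence

$$\Gamma_4(\mathbf H)\le B^3\Big(\Gamma_{4B^2}(\bar\lambda)+4\log B\sum_i\bar\lambda_i\Big)<\infty .$$

For part 2, suppose $\Gamma_C(\bar\lambda)=\infty$. Choose $\mu_n$ with $\mu_{n+1}\le\mu_n/C$ along which the defining expression tends to infinity. Then $\bar M(\mu_n)/\bar M(\mu_n/C)\to\infty$.

Raise every $\bar\lambda_i\in(\mu_n/C,\mu_n]$ to $\mu_n$, and leave the other terms unchanged. The resulting spectrum is non-increasing and satisfies $\bar\lambda_i\le\lambda_i\le C\bar\lambda_i$. At $\mu_n$, for large $n$, it has $W\ge\bar M(\mu_n)/2$ and $V\le C^2\bar M(\mu_n/C)$. Lemma A.2 gives $\Delta=\infty$. ∎

*Proof of Corollary 4.6.* For $\mu\le1$,

$$M(\mu)/\mu\le\sum_i(\mu\wedge Bi^{-a})\lesssim\mu^{1-1/a}.$$

The index $j=\lceil(4B/\mu)^{1/a}\rceil$ has $\lambda_j\le\mu/4$. Hence $\log(1/M(\mu/4))\le2Bj^{a-1}\lesssim\mu^{-(1-1/a)}$. So $\Gamma_4<\infty$. ∎

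*Proof of Proposition 4.7.* Let $\Lambda(\mu)=-\log(1-\gamma\mu)/\gamma$, which maps $(0,1/\gamma)$ onto $(0,\infty)$. Use tildes for the spectrum $\tilde\lambda_i=\Lambda(\lambda_i)\in[\lambda_i,2\lambda_i]$. Then $\frac14\tilde K(2\gamma z)\le k_0(z)\le\tilde K(2\gamma z)$.

Convexity gives $\Lambda(\mu/4)\le\Lambda(\mu)/4$. So $\tilde M(\Lambda(\mu)/4)\ge M(\mu/4)$, while $\tilde M(\Lambda(\mu))\le4M(\mu)$. It follows that $\tilde\Gamma_4\le4\Gamma_4+6\operatorname{tr}\mathbf H$.

Apply Lemma A.3 with $\eta=1$, then (C.2) and (C.3), to this spectrum. Using $k_0(j-1)\le4k_0(j)$, we obtain for all real $z\ge1$

$$\gamma\sum_{1\le j\le z}k_0(j-1)k_0(z-j)\le C_0(\operatorname{tr}\mathbf H+\Gamma_4)\,k_0(z),$$

with $C_0$ absolute. Expanding the square in $F_t$ gives the pair-midpoint identity of Zhao et al.,

$$F_t=N^{-2}\sum_{v,v'=s\vee t}^Tk_0\big(\tfrac{v+v'}2-t\big).$$

Take $z=\frac{v+v'}2-r$ and $j=t-r$, and sum over $v,v'$. ∎

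### B.3 Proof of Proposition 4.8

*Part 1.* For all $n\ge n_1$, with $n_1$ large, put

$$\mu_n=\exp(-e^{n^2}),\qquad d_n=\Big\lceil\frac{\Delta_0}{n^2\mu_n}\Big\rceil,\qquad L_n=\log\frac1{\mu_{n+1}}=e^{(n+1)^2}.$$

Cluster $n$ consists of the eigenvalues $\mu_n(1+j/d_n)$ for $0\le j<d_n$. Its trace is at most $2d_n\mu_n\sim2\Delta_0/n^2$, so the total trace tends to zero as $n_1\to\infty$.

We drop the index $n$ where possible. As $n\to\infty$,

$$d\mu\to0,\qquad d\mu\log L\to\Delta_0,\qquad L/d\to0,\qquad \log(d/\mu)=o(L).$$

For $1\le\mu y\le d$ we have

$$I(y):=\sum_{\lambda_i\in\text{cluster }n}\lambda_i^2\int_0^ye^{-(\lambda_i-\mu)y'}dy'=d\mu\big(\log(\mu y)+O(1)\big). \tag{B.1}$$

To see this, note that $j=0$ contributes $\mu^2y\le d\mu$. Replacing $(1+j/d)^2$ by $1$ changes the other terms by at most $3d\mu$ in total. What remains is $d\mu\sum_{1\le j<d}(1-e^{-j\mu y/d})/j$, and splitting it at $j=d/(\mu y)$ gives (B.1).

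*Lower bound on $\Delta$.* Take $x=L/(2\mu)$. Later clusters carry at most a fraction $\epsilon=2e^{-L/2}\mu^{-2}\operatorname{tr}\mathbf H$ of $K(x)$, and $(d+L)\epsilon\to0$. Thus $h(x)\ge\mu(1-\epsilon)$. Consequently cluster $n$ lies below $2h(x)$, and $(\mu-h(x))x\le o(1)$. By (B.1),

$$\Delta_\eta(x)\ge e^{-o(1)}I(\eta x)\to\Delta_0\quad\text{for every }\eta .$$

*Upper bound on $\Delta$.* For large $x$, let $h=h(x)$ and choose $n$ with $\mu_n\le2h<\mu_{n-1}$. Then $n\to\infty$ with $x$, and only clusters $n,n+1,\dots$ enter $\Delta_\eta(x)$.

If $\mu x\le1$, then $xM(2h)\le xM(2\mu)\le2\operatorname{tr}\mathbf H$. Lemma A.3 then gives $\Delta_\eta(x)\le6\eta\operatorname{tr}\mathbf H$.

Suppose $\mu x>1$. In the sum $h-\mu=\sum_i(\lambda_i-\mu)\lambda_i^2e^{-\lambda_ix}/K(x)$, the contributions are as follows.

- Later clusters contribute negatively.
- Cluster $n$ contributes at most $4/x$. Indeed $\lambda_i^2\in[\mu^2,4\mu^2]$ there, and the mean of $j\mu/d$ under the truncated geometric weights $e^{-j\mu x/d}$ is at most $1/x$.
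- Earlier clusters contribute at most $\operatorname{tr}(\mathbf H^3)x^2e^{-\sqrt x/2}\le1/x$. This uses $K(x)\ge\mu^2e^{-\mu x}$ and $\mu_{n-1}-\mu\ge\sqrt\mu/2\ge x^{-1/2}/2$.

Hence $h\le\mu+5/x$. Since $h\ge\mu/2$, we also have $K(0)\ge K(x)e^{hx}\ge\mu_{n+1}^2e^{\mu x/3}$. So $\mu x\le7L\le d$.

Cluster $n$ therefore contributes at most $e^{5\eta}I(x)\le e^{5\eta}(\Delta_0+o(1))$ to $\Delta_\eta(x)$. Later clusters contribute at most

$$2e^{-L}\operatorname{tr}\mathbf H\cdot\frac{7L}\mu\,e^{\eta(7L+5)},$$

which tends to zero when $\eta\le1/14$. Thus $\limsup_x\Delta_\eta(x)\le(6\eta\operatorname{tr}\mathbf H)\vee(e^{5\eta}\Delta_0)$. Letting $\eta\downarrow0$ gives $\Delta=\Delta_0$.

*Part 2.* If (T) fails, apply Lemma A.2. Suppose it holds. The expression defining $\Gamma_4$ vanishes unless $(\mu/4,\mu]$ contains an eigenvalue. Let $\lambda_j$ be the smallest such eigenvalue. Then $M(\mu)/\mu\le4\mu/3\le6\lambda_j$ and $M(\mu/4)\ge\lambda_{j+1}^2$. Hence

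$$\Gamma_4\le\sup_j6\lambda_j\log\big(K(0)/\lambda_{j+1}^2\big)<\infty .$$

*Part 3.* Replacing $\psi_i$ by $\inf_{j\ge i}\psi_j$, we may assume it is non-decreasing. Let $i_0=0$, take $i_1$ large, and set $i_{n+1}=\lfloor\exp(\psi_{i_n}i_n^{a-1}/a)\rfloor\ge2i_n$.

Put $\lambda_i=i_n^{-a}$ for $i_{n-1}<i\le i_n$. Both required inequalities hold for $i>i_1$. At $\mu=i_n^{-a}$ we have $W/\mu\ge i_n^{1-a}/2$ and

$$\log\frac WV\ge\log\frac{i_n^{-2a}\,i_{n+1}^a}{\operatorname{tr}\mathbf H}=(1-o(1))\,\psi_{i_n}i_n^{a-1}.$$

Lemma A.2 gives $\Delta=\infty$.

*Part 4.* Let $i_0=0$ and $i_n=2^{n^5}$ for $n\ge1$. Put $\lambda_i=1/(n^2i_n)$ for $i_{n-1}<i\le i_n$. This spectrum is summable and satisfies $\lambda_i=i^{-1-o(1)}$.

At the $n$-th level, $W/\mu\ge1/(2n^2)$, $W\ge1/(2n^4i_n)$ and $V\le\operatorname{tr}\mathbf H/i_{n+1}$. So $\log(W/V)\gtrsim n^4$, and Lemma A.2 gives $\Delta=\infty$. Since $\lambda_i\le\operatorname{tr}\mathbf H/i$, the test runs satisfy

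$$\Phi\gtrsim F_1\ge\sum_{N\le i\le2N}\lambda_i^2(1-\gamma\lambda_i)^{4N}\gtrsim N\lambda_{2N}^2=N^{-1-o(1)}. \qquad∎$$

## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Log-Convexity and Convolution).** *The function $h$ is non-increasing, takes values in $(0,\lambda_1]$, and tends to zero. For $0\le y\le x$,*

$$e^{yh(x)}\le K(x-y)/K(x)\le e^{yh(x-y)}. \tag{C.1}$$

*With $P(x)=\int_0^xK(y)e^{yh(x)}dy$ and $\eta\in(0,1]$,*

$$P(x)\le\eta^{-1}\big(\Delta_\eta(x)+2\operatorname{tr}\mathbf H\big),\qquad (K*K)(x)\le2P(x/2)K(x). \tag{C.2}$$

*In particular, $K*K\lesssim K$ if $\Delta<\infty$. For every schedule and every $X\ge\tau_r$,*

$$\sum_{u>r:\ \tau_u\le X}\gamma_uK(\tau_u-\tau_r)K(X-\tau_u)\le e\,(K*K)(X-\tau_r). \tag{C.3}$$

*Proof.* The derivative $h'$ is minus a variance, so $h$ is non-increasing. Integrating $h$ gives (C.1). Taking $y=x$ and using $K(x)\ge\lambda_i^2e^{-\lambda_ix}$ shows that $\limsup h\le\lambda_i$ for every $i$.

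The integrand of $P(x)$ is non-increasing on $[0,x]$. So $P(x)$ is at most $\eta^{-1}$ times the integral over $[0,\eta x]$. In that integral, a mode with $\lambda_i>2h(x)$ contributes at most $\lambda_i^2/(\lambda_i-h(x))\le2\lambda_i$. This proves the first bound in (C.2).

The second bound follows from $(K*K)(x)=2\int_0^{x/2}K(y)K(x-y)\,dy$ and (C.1). If $\Delta<\infty$, then $P$ is bounded for large $x$ by the first bound, and elsewhere by $P(x)\le xK(0)$.

For (C.3), the intervals $[\tau_u-\gamma_u,\tau_u]$ are disjoint and lie in $[\tau_r,X]$. For $y$ in the $u$-th interval, $K(y-\tau_r)\ge K(\tau_u-\tau_r)$ and $K(X-y)\ge e^{-1}K(X-\tau_u)$. Integrate and sum. ∎

**Lemma C.2 (Insensitivity to Discretization).** *Assume* (T). *Then $J:=\sup_xx\,h(x)^2<\infty$. Moreover, uniformly over finite families $\gamma_u\in(0,\gamma]$, $\theta_u\in[0,1]$ and $\nu_u\ge0$,*

$$\sum_i\lambda_i^2\prod_u\big[(1-\gamma_u\lambda_i)^2+\theta_u\gamma_u^2\lambda_i^2\big]^{\nu_u}\asymp K\Big(2\sum_u\nu_u\gamma_u\Big).$$

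*Proof.* For large $x$, choose $i$ with $\lambda_{i+1}\le x^{-1/2}<\lambda_i$. By (T), $\log(1/\lambda_{i+1})\lesssim\sqrt x$. So $K(x)\ge\lambda_{i+1}^2e^{-\lambda_{i+1}x}\ge e^{-O(\sqrt x)}$. By (C.1), $xh(x)\le\log(K(0)/K(x))\lesssim\sqrt x$. Hence $J<\infty$.

Now write the product as $e^{-\ell_i}$ and put $x=2\sum_u\nu_u\gamma_u$. Each bracket has the form $c=1-2w+(1+\theta_u)w^2$ with $w=\gamma_u\lambda_i\le\gamma\lambda_1<1$. It satisfies $|\log c+2w|\lesssim w^2$ and $-\log c\ge2w(1-\gamma\lambda_1)$. So there is $A\ge1$, depending only on $\gamma$ and $\lambda_1$, with

$$|\ell_i-\lambda_ix|\le A\lambda_i^2x,\qquad \ell_i\ge\lambda_ix/A. \tag{C.4}$$

By Markov's inequality, the modes with $\lambda_i\le2h(x)$ carry at least half of $K(x)$. On them $\ell_i\le\lambda_ix+4AJ$. This proves the lower bound.

For the upper bound, let $x'=x/(2A)$ and $\mu=2Ah(x')$. If $\lambda_i\le\mu$, then $\ell_i\ge\lambda_ix-8A^4J$, so these modes contribute at most $e^{8A^4J}K(x)$. If $\lambda_i>\mu$, then $\ell_i\ge2\lambda_ix'\ge\lambda_ix'+xh(x')$. These modes contribute at most $K(x')e^{-xh(x')}\le K(x)$, by (C.1). ∎
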